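\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fN}{f_{\mathrm{Nyq}}}
\begin{document}

\title{The ULA Based MWC Needs the Geometric Mean\\ of the Landau and Nyquist Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal made of $M$ transmissions of bandwidth $B$ can be acquired below its Nyquist rate $\fN=LB$ by a uniform linear array (ULA) whose $N$ sensors each carry one channel of the modulated wideband converter (MWC). This receiver, the building block of the CaSCADE system, needs at most $2M$ sensors when there is no noise. We ask how many it needs before its least squares error, averaged over random disjoint bands, is comparable to that of a lone transmission. For $M\to\infty$ and $M/L\to0$ there is a sharp threshold. When the carriers lie on a channel grid, it occurs at $N=2\sqrt{ML}$, where the total sampling rate is twice the geometric mean of the Landau and Nyquist rates. Above the threshold, the mean noise gain tends to $2/(1+\sqrt{1-4ML/N^2})$, the generating function of the Catalan numbers, and so stays below $3$~dB. Below it, the gain is exponential in $M$, and we find the exponent. For carriers off the grid, the threshold is $N=\sqrt{8ML/\pi}$. These results follow from one two-sided estimate, valid whenever $N/M$ is large, which also gives the threshold for every moment of order $p>1$. An MWC with Gaussian mixing coefficients has a bounded noise gain at any fixed factor above the Landau rate.
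\end{abstract}

\section{Introduction}

The rate needed to sample a multiband signal without noise is well understood. For $M$ bands of width $B$ at known positions it is the Landau rate $MB$ \cite{Landau}, and for unknown positions it is $2MB$ \cite{ME09}. The modulated wideband converter (MWC) \cite{ME10} reaches the latter rate with a bank of mixers, each driven by a different periodic function.

Stein, Yair, Cohen and Eldar \cite{cascade} proposed to place one MWC channel behind each sensor of a uniform linear array (ULA), with a single mixing function for all sensors. Two such arrays form their CaSCADE system. They proved that the ULA also reaches the rate $2MB$. They further argued, with supporting simulations, that it tolerates noise better than the MWC because independent sensor noises average out. Their criterion is the mean squared error (MSE) over randomly drawn carriers. The sensing matrix of the ULA, however, is a Vandermonde matrix, and inverting it amplifies noise when carriers are close. The rate at which this amplification becomes harmless on average is not determined in \cite{cascade}.

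Much is known about Vandermonde matrices with prescribed nodes. Write $L=\fN/B$ for the ratio of the Nyquist rate to the bandwidth, and $N$ for the number of sensors. Moitra \cite{Moitra} showed that all nodes separated by $1/L$ give a well conditioned matrix once $N\geq(1+\epsilon)L$, while some give an exponentially ill conditioned one when $N\leq(1-\epsilon)L$. Thus a worst case guarantee requires the Nyquist rate. Clustered nodes are treated in \cite{LiLiao,BDGY,BDiGY,BG}, and exponential rates for contiguous Fourier submatrices in \cite{Barnett,ShahUrschel}. These works do not weigh the cost of a cluster against its probability.

Random nodes have mostly been taken independent. Positive spectral moments are computed in \cite{RyanDebbah}. The mean trace of the inverse Gram matrix is then infinite, since two nodes may nearly collide; see \cite{TucciWhiting} for square matrices. Xu and Shen \cite{XuShen} study the expected risk of the transposed problem, in which a trigonometric polynomial is fitted to random samples. Closest to our setting is analog coding with erasures \cite{HaikinZamir,HGMZ}, where random subsets of a low-pass Fourier frame are observed to amplify noise far more than subsets of irregular frames. To our knowledge, neither the mean amplification of the low-pass frame nor a threshold for it has been obtained.

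In this work we compute the mean amplification whenever $N/M$ is large. Disjointness of the bands makes it finite and introduces a scale, $N\asymp\sqrt{ML}$, that lies far from both $M$ and $L$. Let $G$ be the factor by which the other transmissions increase the error of a given one. For carriers on a grid, with $M\to\infty$, $M/L\to0$ and $4ML/N^2\to\rho$, we prove
\begin{equation}\label{eq:intro}
\E G\to\frac{2}{1+\sqrt{1-\rho}}\quad(\rho<1),\qquad
\frac1M\log\E G\to\log\rho-1+\frac1\rho\quad(\rho>1).
\end{equation}
We also treat carriers off the grid, and all moments of order $p>1$ of the error amplitude $\sqrt G$. The critical rate for the $p$th moment is an explicit multiple of $(MB)^{1/p}\fN^{1-1/p}$.

As in \cite{LiLiao}, we work with interpolating polynomials. Nearby carriers are handled with the discrete Chebyshev polynomials \cite[Sec.~2.8]{Szego}. The limit of a shrinking cluster of fixed size is known \cite{BDiGY}, but we need estimates that remain sharp as its size grows. Distant carriers are removed by completing their zeros to a nearly regular set and applying a multiplier. This is an elementary case of the method of Beurling and Malliavin \cite{BM}, with Ingham's multiplier \cite{Ingham}. The off-grid carriers form the hard rod gas of Tonks \cite{Tonks}.

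Section~\ref{sec:model} sets up the model. Section~\ref{sec:det} bounds the noise gain for given carriers, and Section~\ref{sec:avg} averages these bounds. Section~\ref{sec:rate} derives the minimal sampling rate and compares the ULA with the MWC.

\section{Problem Formulation}\label{sec:model}

\subsection{Signal Model}

The input consists of $M$ transmissions of bandwidth $B$ with carriers $f_0,\dots,f_{M-1}$. Their bands are disjoint and lie in $[-\fN/2,\fN/2]$, and they share a known angle of arrival $\theta\neq90^\circ$. We take $L=\fN/B$ to be an integer.

\begin{definition}
In the \emph{grid model}, the spectrum is divided into $L$ channels of width $B$, and the carriers are the centers of $M$ distinct channels chosen uniformly at random. In the \emph{off-grid model}, the carriers are independent and uniform on $[-(\fN-B)/2,(\fN-B)/2]$, conditioned on the bands being disjoint.
\end{definition}

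Let $x_i=(f_i-f_0)/B$ modulo $L$, and let $|x|$ denote distance from $0$ on this circle. Throughout, $dx$ is counting measure on the integers in the grid model and Lebesgue measure in the off-grid model. A tuple of points, on the circle or on the line, is \emph{admissible} if its points are at distance at least $1$ from each other and from $0$.

In both models, $(x_1,\dots,x_{M-1})$ is uniform over the admissible tuples on the circle. Off the grid, the bands are uniform disjoint unit arcs conditioned to miss the point $L/2$. Given their relative positions, that event has the constant probability $1-M/L$, so the conditioning does not change the law of the $x_i$.

\subsection{The ULA Based MWC and Its Noise Gain}

The array has $N$ sensors, where $M\leq N\leq L$. As in the simulations of \cite{cascade}, the spacing is $c/(\fN|\cos\theta|)$, with $c$ the speed of light, and the Fourier coefficients of the mixing function have unit modulus. Each sensor mixes, filters and samples at rate $B$, so the total rate is $NB$. In the narrowband model of \cite{cascade}, a snapshot is
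\[
\mathbf{A}\mathbf{w}+\boldsymbol{\eta},\qquad A_{ni}=z_i^{\,n},\quad z_i=e^{j2\pi x_i/L},\quad 0\leq n<N,
\]
up to unit modulus factors on the rows and columns. Here $\mathbf w$ holds the samples of the aliased transmissions. The sensor noises are independent and white over the Nyquist band, with density $N_0$. After aliasing, the entries of $\boldsymbol\eta$ have variance $N_0BL$.

We grant the receiver the true carriers. It then applies $\mathbf A^\dagger$, as in \cite{cascade}. The error variance of the $i$th transmission, divided by the in-band noise power $N_0B$, is
\begin{equation}\label{eq:mse}
\frac LN\,G_i,\qquad G_i=N\big[(\mathbf A^H\mathbf A)^{-1}\big]_{ii}.
\end{equation}
The factor $L/N$ is due to noise folding and is present even for $M=1$. We call $G_i$ the \emph{noise gain}. All the $G_i$ have the law of $G=G_0$.

For a polynomial $q$, let $\|q\|$ be the Euclidean norm of its coefficients, which equals its normalized $L^2$ norm on the unit circle. The first row of $\mathbf A^\dagger$ is the shortest row vector $\mathbf b$ with $\mathbf b\mathbf A=(1,0,\dots,0)$. Therefore
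\begin{equation}\label{eq:dual}
G=\min\big\{N\|q\|^2:\ \deg q<N,\ q(1)=1,\ q(z_1)=\dots=q(z_{M-1})=0\big\}.
\end{equation}
In particular, $G\geq1$, and $G/N$ is nonincreasing in $N$.

We write $\nu=N/L$, $\kappa=M/N$, $(m)_k=m(m-1)\cdots(m-k+1)$, and
\begin{equation}\label{eq:ak}
a_k=\prod_{m=1}^k\frac{\sqrt{4m^2-1}}{\pi}=\frac{\sqrt{2k+1}\,(2k)!}{(2\pi)^k\,k!},\qquad \alpha_k=a_k^{1/k}\quad(k\geq1),
\end{equation}
with $a_0=1$. The sequence $\alpha_k$ increases, $\alpha_k\leq2k/\pi$, and $\alpha_k\sim2k/(\pi e)$. The letters $C$ and $c_0$ denote positive constants that do not depend on $M,N,L$ or the carriers.

\section{Noise Gain for Given Carriers}\label{sec:det}

\subsection{Nearby Carriers}

We begin with the extremal problem that arises when $k$ nodes merge with $z_0=1$.

\begin{lem}\label{lem:ext}
Let $1\leq k<n$. Among polynomials $\phi$ with $\deg\phi<n-k$ and $\phi(1)=1$,
\[
\min\sqrt n\,\|(1-z)^k\phi\|=\frac{(2\pi)^ka_k}{\prod_{m=1}^k\sqrt{n^2-m^2}}.
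\]
The minimizer $\phi_*$ satisfies $n\|\phi_*\|^2\leq2k+1$.
\end{lem}

\begin{IEEEproof}
Let $V(m)=\binom{m+k}{k}\binom{n-1-m}{k}$. For $0\leq m<n-k$, this counts the $(2k+1)$-element subsets of $\{1,\dots,n+k\}$ with median $m+k+1$. Hence
\[
\phi_*(z)=\binom{n+k}{2k+1}^{-1}\sum_{m=0}^{n-k-1}V(m)z^m
\]
has $\phi_*(1)=1$. Each coefficient is at most $(2k+1)/(n+k)$, the probability that a random such subset contains a given element. This gives the bound on $\|\phi_*\|$.

As a function of $m$, $V$ is a polynomial of degree $2k$ with leading coefficient $(-1)^k/(k!)^2$. It vanishes at $-k,\dots,-1$ and at $n-k,\dots,n-1$. Multiplication by $|1-z|^{2k}$ acts on coefficients as $(-1)^k$ times the central difference of order $2k$. So the coefficients of $|1-z|^{2k}\phi_*$ with indices $0\leq m<n-k$ all equal $\binom{2k}{k}/\binom{n+k}{2k+1}$. This number is therefore the inner product of $(1-z)^k\phi$ and $(1-z)^k\phi_*$ for every feasible $\phi$. The Cauchy--Schwarz inequality shows that $\phi_*$ is optimal, and \eqref{eq:ak} gives the stated value.
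\end{IEEEproof}

The next lemma passes from merged nodes to distinct ones.

\begin{lem}\label{lem:near}
Let $x_1,\dots,x_k$ be any $k\geq1$ of the points $x_1,\dots,x_{M-1}$.
\begin{itemize}
\item[(a)] If $n\geq9k$, there is a polynomial $q$ with $\deg q<n$, $q(1)=1$ and $q(z_1)=\dots=q(z_k)=0$ such that
\[
\sqrt n\,\|q\|\leq\prod_{i=1}^k\Big(2+\frac{\alpha_kL}{(n-k)|x_i|}\Big).
\]
\item[(b)] If $\nu|x_i|\leq R\leq k/36$ for $1\leq i\leq k$, then
\[
\sqrt G\geq e^{-36R}\,a_k\prod_{i=1}^k\frac1{\nu|x_i|}.
\]
\end{itemize}
\end{lem}

\begin{IEEEproof}
(a) Take $q=\phi_*\prod_i(z-z_i)/(1-z_i)$. The $i$th factor has modulus at most $1+|1-z|/|1-z_i|$. Apply H\"older's inequality, and then Minkowski's, in $L^{2k}$ of the circle with weight $n|\phi_*|^2$. By Lemma~\ref{lem:ext},
\[
\sqrt n\,\|q\|\leq\prod_{i=1}^k\Big((2k+1)^{1/(2k)}+\frac{2\pi\alpha_k}{(n-k)|1-z_i|}\Big).
\]
Now use $|1-z_i|^{-1}\leq L/(2\pi|x_i|)+1/2$, together with $(2k+1)^{1/(2k)}\leq\sqrt3$ and $\pi\alpha_k/(n-k)\leq1/4$.

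(b) Write the minimizer in \eqref{eq:dual} as $q=\phi\prod_{i\leq k}(z-z_i)$, and put $v=(1-z)^k\phi$. Since $|1-z_i|\leq2\pi R/N$, we have $|1-z|\leq2\pi R/N+\prod_i|z-z_i|^{1/k}$. Minkowski's inequality in $L^{2k}$ with weight $|\phi|^2$ gives
\[
\|v\|^{1/k}\leq\frac{2\pi R}{N}\|\phi\|^{1/k}+\|q\|^{1/k}.
\]
The coefficients of $\phi$ are the first $N-k$ coefficients of $(1-z)^{-k}v$. The first $N-k$ coefficients of $(1-z)^{-k}$ are positive and sum to $\binom{N-1}{k}\leq(eN/k)^k$. Thus $\|\phi\|\leq(eN/k)^k\|v\|$, and
\[
\|q\|\geq(1-2\pi eR/k)^k\|v\|\geq e^{-36R}\|v\|.
\]
Finally, $\sqrt N\|v\|\geq(2\pi/N)^ka_k|\phi(1)|$ by Lemma~\ref{lem:ext}, and $|\phi(1)|=\prod_i|1-z_i|^{-1}\geq\prod_iL/(2\pi|x_i|)$.
\end{IEEEproof}

\subsection{Distant Carriers}

Lemma~\ref{lem:near}(a) loses a factor of at least $2$ for each node, so it can be applied to only a few of them. The others will be removed together, at almost no cost. On the circle $\mathbb R/n\mathbb Z$, define \emph{shell} $m\geq0$ to be the set $m^2\leq|s|<(m+1)^2$.

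\begin{lem}\label{lem:far}
For every $\epsilon>0$ there is $C_\epsilon\geq1$ with the following property. Let $n\geq1$ be an integer, and let $\Sigma\subset\mathbb R/n\mathbb Z$ have at most $m$ points in shell $m$, for every $m\geq0$. Then some polynomial $r$ of degree at most $C_\epsilon n$ vanishes at $e^{j2\pi s/n}$ for all $s\in\Sigma$, and satisfies $r(1)=1$ and $|r|\leq1+\epsilon$ on the unit circle.
\end{lem}

\begin{IEEEproof}
All constants $C$ in this proof are absolute. Match the points of $\Sigma$ in shell $m\geq1$ to distinct integers in shell $m-1$, on the same side of $0$. This is possible because each side offers $2m-1$ integers. For $m=1$, the only point is matched to $0$. Write $\sigma'$ for the integer matched to $\sigma\in\Sigma$. A point $v$ lies on at most $2\sqrt{|v|}+1$ of the arcs joining $\sigma'$ to $\sigma$.

Put $\varrho=e^{-1/n}$ and $\ell(s)=\log|1-\varrho e^{j2\pi s/n}|$. The identity
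\begin{equation}\label{eq:id}
|1-\varrho z|^2=(1-\varrho)^2+\varrho|1-z|^2,\qquad|z|=1,
\end{equation}
gives $|\ell'(s)|\leq C/(1+|s|)$ and $|\ell''(s)|\leq C/(1+|s|)^2$. Define
\[
u(s)=\sum_{\sigma\in\Sigma}\big[\ell(s-\sigma)-\ell(s-\sigma')\big]=\int\ell'(s-v)\Delta(v)\,dv,
\]
where the integral is with respect to Lebesgue measure and $\Delta$ is a signed count of the arcs. Thus $|\Delta(v)|\leq2\sqrt{|v|}+1$. In $u(s)-u(0)$, the region $|v|\leq2|s|+2$ contributes at most $C\sqrt{1+|s|}\log(2+|s|)$. Elsewhere $|\ell'(s-v)-\ell'(-v)|\leq C|s|/|v|^2$, which contributes at most $C\sqrt{|s|}$. Hence $u(s)-u(0)\leq C(1+|s|)^{2/3}$.

Consider the polynomial of degree $n$
\[
r_1(z)=\prod_{\sigma\in\Sigma}\sqrt\varrho\,\big(1-ze^{-j2\pi\sigma/n}\big)\prod_{l}\big(1-\varrho ze^{-j2\pi l/n}\big),
\]
where $l$ runs over the unmatched integers modulo $n$. The sum of $\ell(s-l)$ over all integers modulo $n$ equals $\log|1-e^{-1}e^{j2\pi s}|$, which is bounded. By \eqref{eq:id}, $\log|r_1(e^{j2\pi s/n})|\leq u(s)+C$. The same identity gives
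\[
\log|r_1(1)|\geq u(0)-C-C\sum_{\sigma\in\Sigma}|\sigma|^{-2},
\]
and the last sum is at most $\sum_m m^{-3}$. Consequently
\[
|r_1(e^{j2\pi s/n})/r_1(1)|\leq\exp\big(C(1+|s|)^{2/3}\big).
\]

Next let
\[
\psi(s)=\prod_{k\geq1}\Big(\frac{\sin(k^{-4/3}s)}{k^{-4/3}s}\Big)^2,\qquad s\in\mathbb R.
\]
This function is bandlimited because $\sum k^{-4/3}<\infty$. Each factor with $k^{4/3}\leq|s|/2$ is at most $1/4$, so $0\leq\psi(s)\leq Ce^{-c_0|s|^{3/4}}$. By Poisson summation, $\sum_l\psi(s+ln)$ is a trigonometric polynomial in $2\pi s/n$ of degree at most $Cn$. It is at least $1$ at $s=0$, and it obeys the same decay bound for $|s|\leq n/2$, with other constants. Multiply it by $r_1$ and by a power of $z$, and normalize. The result is a polynomial $r_2$ of degree at most $Cn$ with the required zeros, $r_2(1)=1$ and $|r_2|\leq C$ on the circle.

Bernstein's inequality now gives $|r_2(e^{j\omega})|\leq1+Cn|\omega|$ for $|\omega|\leq\pi$. The polynomial $(1+z+\dots+z^{b-1})/b$ has modulus at most $\min\{1,\pi/(b|\omega|)\}$ there. Its product with $r_2$ is therefore bounded by $1+\pi Cn/b$. Taking $b=\lceil\pi Cn/\epsilon\rceil$ gives $r$.
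\end{IEEEproof}

\section{Average Noise Gain}\label{sec:avg}

\subsection{Distribution of the Carriers}

\begin{lem}\label{lem:dens}
Let $2M<L$ and $0\leq k<M$.
\begin{itemize}
\item[(a)] The joint density of $x_1,\dots,x_k$ is at most $(L-2M)^{-k}$.
\item[(b)] Let $0<D\leq L/8$. At every admissible tuple in $[-D,D]^k$, the density of $x_1,\dots,x_k$, jointly with the event that $|x_i|>D$ for all $i>k$, is at least $L^{-k}e^{-8DM/L}$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $Q_n$ be the measure of the admissible $n$-tuples on the circle, and put $n=M-1-k$. Each added point has between $L-2M$ and $L$ units of room, so
\[
(L-2M)^kQ_n\leq Q_{M-1}\leq L^kQ_n.
\]
The density in (a) is at most $Q_n/Q_{M-1}$.

For (b) on the grid, $Q_n=(L-1)_n$, and the remaining points have $(L-1-2\lfloor D\rfloor)_n$ placements. Off the grid, $Q_n=(L-n-1)^n$, and the placements with all $|x_i|\geq D+1$ have measure $(L-n-1-2D)^n$. In both cases this is at least $Q_n(1-2D/(L-M))^M\geq Q_ne^{-8DM/L}$.
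\end{IEEEproof}

\subsection{A Two-Sided Estimate}

Fix $p>1$. The MSE corresponds to $p=2$. Define
\[
Z_k=\frac1{k!}\int\prod_{i=1}^k|x_i|^{-p}\,dx_1\cdots dx_k,\qquad Z_0=1,
\]
where the integral is over admissible tuples on the line. Let $Z_k^D$ be the same integral restricted to $[-D,D]^k$. Set
\begin{equation}\label{eq:P}
\gamma_k=a_k^pZ_k,\qquad P_M(y)=\sum_{k=0}^{M-1}(M-1)_k\,\gamma_k\,y^k.
\end{equation}
The $k$th term accounts for the scenes in which the transmission has $k$ close neighbors. Theorem~\ref{thm:main} shows that nothing else contributes.

\begin{thm}\label{thm:main}
For every $p>1$ and $\tau>1$ there is $\kappa_0>0$ such that the following holds in both models. If:
\begin{itemize}
\item (c1) $M\leq\kappa_0N$
\item (c2) $N\leq L$,
\end{itemize}
then, with $y=L^{p-1}/N^p$,
\[
\tau^{-1}P_M(y/\tau)\leq\E\,G^{p/2}\leq\tau P_M(\tau y).
\]
\end{thm}

\begin{IEEEproof}
Here $o(1)$ refers to $\kappa\to0$, with $p$ and $\tau$ fixed, uniformly in everything else. Note that $N\geq1/\kappa$, $M/L\leq\kappa$ and $y=\nu^{-p}/L$. For a set $I$ of $k$ indices, put
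\[
w(I)=a_k^p\prod_{i\in I}(\nu|x_i|)^{-p}.
\]

\emph{Upper bound.} Fix a small $\epsilon>0$ and let $n=\lfloor\epsilon N/C_\epsilon\rfloor$. Map the points $x_1,\dots,x_{M-1}$ to $nx_i/L\in\mathbb R/n\mathbb Z$. Call shell $m$ \emph{overloaded} if it holds more than $m$ of them, and let $S$ be the set of indices in overloaded shells.

Apply Lemma~\ref{lem:far} to the points outside $S$. Apply Lemma~\ref{lem:near}(a), with degree bound $N-\lfloor\epsilon N\rfloor$, to the points in $S$. If $S$ is empty, use instead the polynomial with $N-\lfloor\epsilon N\rfloor$ equal coefficients summing to $1$. The product of the two polynomials is feasible in \eqref{eq:dual}. For small $\kappa$, it gives
\begin{equation}\label{eq:prod}
\sqrt G\leq\frac{1+\epsilon}{\sqrt{1-\epsilon}}\prod_{i\in S}\Big(2+\frac{\alpha_{|S|}}{(1-2\epsilon)\nu|x_i|}\Big).
\end{equation}
Raise this to the power $p$, use $(2+t)^p\leq C+(1+\epsilon)t^p$ with $C=C(p,\epsilon)$, and expand the product. Since $(\alpha_{m+1}/\alpha_m)^{m+1}=a_{m+1}/(a_m\alpha_m)$ is bounded, we have $\alpha_{k+l}^k\leq C^la_k$. Hence, for a suitable $\epsilon$ and a constant $C_1$, both depending only on $p$ and $\tau$,
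\begin{equation}\label{eq:expand}
G^{p/2}\leq\sqrt\tau\sum_{I\subset S}C_1^{|S\setminus I|}\,\tau^{|I|/2}\,w(I).
\end{equation}

Write $J=S\setminus I$. Enlarge the sum to all disjoint pairs $(I,J)$ such that each shell $m$ that meets $J$ holds at least $m+1$ points of $I\cup J$. There are at most $(M-1)_kM^l/(k!\,l!)$ pairs of index sets with $|I|=k$ and $|J|=l$. We take expectations using Lemma~\ref{lem:dens}(a), keeping the admissibility constraint only for $I$.

In the variable $x$, shell $m$ has measure at most $4(m+1)L/n$. Put
\[
\zeta=\frac{4C_1ML}{n(L-2M)}=o(1).
\]
Fix the positions of $I$, with $k_m$ of them in shell $m$. Summing and integrating over $J$ yields a factor of at most
\begin{equation}\label{eq:shells}
\prod_{m\geq0}\Big(1+\sum_{l\geq\max\{1,\,m+1-k_m\}}\frac{(\zeta(m+1))^l}{l!}\Big).
\end{equation}
If $k_m\geq(m+1)/2$, the $m$th factor is at most $e^{\zeta(m+1)}\leq e^{2\zeta k_m}$. Otherwise only terms with $l>(m+1)/2$ occur, and each is at most $(2e\zeta)^l$. All terms of this second kind add up to at most $\sum_{l\geq1}2l(2e\zeta)^l=O(\zeta)$. So \eqref{eq:shells} is at most $(1+O(\zeta))e^{2\zeta k}$.

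It remains to integrate over the positions of $I$. An admissible tuple on the circle, represented in $(-L/2,L/2]$, is admissible on the line. Therefore
\[
\E\,G^{p/2}\leq\sqrt\tau\,(1+O(\zeta))\,P_M\Big(\frac{\sqrt\tau\,e^{2\zeta}\nu^{-p}}{L-2M}\Big)\leq\tau P_M(\tau y)
\]
for small $\kappa$.

\emph{Lower bound.} Let $T_k=(M-1)_k\gamma_ky^k$, and let $T_k(R)$ be the same quantity with $Z_k^{R/\nu}$ in place of $Z_k$. Put
\[
H=P_M(y/\tau)=\sum_k\tau^{-k}T_k,\qquad E=\E\,G^{p/2}.
\]
Let $\mathcal E_k(R)$ be the event that exactly $k$ of the points $x_1,\dots,x_{M-1}$ satisfy $\nu|x_i|\leq R$. For $\kappa\leq1/8$, Lemmas~\ref{lem:near}(b) and~\ref{lem:dens}(b) give
\begin{equation}\label{eq:event}
T_k(R)\leq e^{37pR}\,\E\big[G^{p/2};\,\mathcal E_k(R)\big],\qquad 0<R\leq k/36.
\end{equation}
Since $G\geq1$, this also holds for $k=0$ and $R\leq1$.

The integral of $|x|^{-p}$ over $\{|x|>D,\ |x|\geq1\}$ is at most $CD^{1-p}$ for every $D>0$. Separating the points beyond $D$, we get
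\[
Z_k\leq\sum_{l=0}^kZ_{k-l}^D\,\frac{(CD^{1-p})^l}{l!}.
\]
Also $(M-1)_k\leq(M-1)_{k-l}M^l$ and $a_k\leq a_{k-l}k^l$. With $D=R/\nu$, these bounds give
\begin{equation}\label{eq:trunc}
T_k\leq\sum_{l=0}^kT_{k-l}(R)\,\frac{(C\kappa k^pR^{1-p})^l}{l!}.
\end{equation}
Choose $\delta\in(0,1/72]$ with $e^{38p\delta}\leq\sqrt\tau$, and then $K$ with $\sum_{k>K}\tau^{-k/2}<\tau-\sqrt\tau$.

For $k\leq K$, take $R=\delta$. The terms of \eqref{eq:trunc} with $l\geq1$ total $o(1)H$, because $T_{k-l}\leq\tau^KH$. The events $\mathcal E_k(\delta)$ are disjoint, so \eqref{eq:event} gives
\[
\sum_{k\leq K}T_k\leq\sqrt\tau\,E+o(1)H.
\]

For $K<k<M$, take $R=\delta k$. Then $C\kappa k^pR^{1-p}=\xi k$, where $\xi=C\kappa\delta^{1-p}=o(1)$. If $l\leq k/2$, then \eqref{eq:event} applies to $T_{k-l}(R)$. If $l>k/2$, then $(\xi k)^l/l!\leq(2e\xi)^{k/2}$ and $T_{k-l}\leq\tau^kH$. For small $\kappa$ we obtain
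\[
\tau^{-k}T_k\leq\tau^{-k}e^{(37p\delta+\xi)k}E+(k+1)(2e\xi)^{k/2}H\leq\tau^{-k/2}E+(k+1)(2e\xi)^{k/2}H.
\]
Summing over all $k$,
\[
(1-o(1))H\leq\Big(\sqrt\tau+\sum_{k>K}\tau^{-k/2}\Big)E.
\]
The constant on the right is less than $\tau$, so $H\leq\tau E$ for small $\kappa$.
\end{IEEEproof}

\section{Minimal Sampling Rate}\label{sec:rate}

\subsection{The Coefficients}

In the grid model, the generating function of the $Z_k$ is
\[
\mathcal Z(t)=\sum_kZ_kt^k=\prod_{m\geq1}(1+tm^{-p})^2.
\]
For $p=2$ this equals $\sinh^2(\pi\sqrt t)/(\pi^2t)$, so $Z_k=2(2\pi)^{2k}/(2k+2)!$. By \eqref{eq:ak},
\begin{equation}\label{eq:catalan}
\gamma_k=\frac1{k+1}\binom{2k}{k}\qquad\text{(grid model, $p=2$)}.
\end{equation}
These are the Catalan numbers. Off the grid, $p=2$ gives $Z_1=2$ and $Z_2=3-2\log2$.

Theorem~\ref{thm:main} thus already determines the MSE for a fixed number of transmissions. For example, let $M=3$, $N\to\infty$ and $L/N^2\to y$. Then $\E G$ tends to $1+2y+4y^2$ on the grid, and to $1+12y/\pi^2+90(3-2\log2)y^2/\pi^4$ off it.

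For large $M$ we need the growth rate of $\gamma_k$. Define
\begin{equation}\label{eq:K}
K_p=\frac{4}{p\sin(\pi/p)}\quad\text{(grid)},\qquad K_p=\frac4\pi\,p^{-1/p}\,\Gamma\Big(1-\frac1p\Big)\quad\text{(off-grid)}.
\end{equation}
In particular, $K_2=2$ on the grid and $K_2=\sqrt{8/\pi}$ off it.

\begin{lem}\label{lem:growth}
As $k\to\infty$, $\gamma_k\leq K_p^{pk}e^{o(k)}$. Moreover, as $m\to\infty$, there are indices $k=(1+o(1))m$ with $\gamma_k=K_p^{pk}e^{o(k)}$.
\end{lem}

\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:type}
\log\mathcal Z(t)\sim\beta t^{1/p}\quad(t\to\infty),\qquad\beta=\pi pK_p/2.
\end{equation}
On the grid, this follows from the product formula and $\int_0^\infty\log(1+u^{-p})\,du=\pi/\sin(\pi/p)$.

Off the grid, define for $x>0$
\[
F(x)=1+\sum_{k\geq1}t^k\int_{u_1\geq x,\ u_{i+1}\geq u_i+1}\ \prod_{i=1}^ku_i^{-p}\,du.
\]
Then $\mathcal Z(t)=F(1)^2$, $F(\infty)=1$ and $F'(x)=-tx^{-p}F(x+1)$. The substitution $u_i=x+v_i$ displays $F$ as a positive mixture of log-convex functions of $x$. So $F$ is log-convex, and $h=-F'/F$ is nonincreasing. The differential equation reads
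\[
h(x)\exp\int_x^{x+1}h=tx^{-p}.
\]
Let $W$ be the inverse of $v\mapsto ve^v$ on $[0,\infty)$. Monotonicity of $h$ gives $h(x+1)\leq W(tx^{-p})\leq h(x)$. Hence $\log F(1)=\int_1^\infty h$ differs from
\[
\int_0^\infty W(tx^{-p})\,dx=t^{1/p}\int_0^\infty(ve^v)^{-1/p}\,dv=t^{1/p}\,p^{1-1/p}\,\Gamma(1-1/p)
\]
by at most $\int_0^1W(tx^{-p})\,dx=O(\log t)$. This proves \eqref{eq:type}.

Taking $t=(pk/\beta)^p$ in $Z_k\leq\mathcal Z(t)t^{-k}$ gives
\begin{equation}\label{eq:Zk}
Z_k\leq\Big(\frac{e\beta}{pk}\Big)^{pk}e^{o(k)}.
\end{equation}
Now take $t=(pm/\beta)^p$. Then $\mathcal Z(t)=e^{pm+o(m)}$, while $Z_kt^k\leq(em/k)^{pk}e^{o(k)}$. The function $u(1-\log u)$ has its unique maximum, equal to $1$, at $u=1$, and it decreases superlinearly at infinity. So for each $\epsilon>0$, the terms with $|k/m-1|>\epsilon$ form a vanishing fraction of $\mathcal Z(t)$. Some $k=(1+o(1))m$ therefore has $Z_kt^k=e^{pm+o(m)}$, which is equality in \eqref{eq:Zk}. Multiplying by $a_k^p=(2k/(\pi e))^{pk}e^{o(k)}$ proves both claims.
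\end{IEEEproof}

\subsection{The Threshold}

\begin{thm}\label{thm:rate}
Let $p>1$ and $N_p=K_pM^{1/p}L^{1-1/p}$. Consider either model, with $M\leq N\leq L$. If:
\begin{itemize}
\item (c1) $M\to\infty$ and $M/L\to0$
\item (c2) $(N_p/N)^p\to\rho\in[0,\infty)$,
\end{itemize}
then
\begin{align}
\E\,G^{p/2}&\to\sum_{k\geq0}\gamma_k\,(\rho/K_p^p)^k<\infty&&\text{if }\rho<1,\label{eq:sub}\\
\frac1M\log\E\,G^{p/2}&\to\log\rho-1+\frac1\rho>0&&\text{if }\rho>1.\label{eq:super}
\end{align}
In the grid model with $p=2$, the limit in \eqref{eq:sub} is $2/(1+\sqrt{1-\rho})$.
\end{thm}

\begin{IEEEproof}
We have $M/N=O((M/L)^{1-1/p})\to0$, so Theorem~\ref{thm:main} eventually applies for every fixed $\tau>1$. Also $My\to\rho/K_p^p$. Both claimed limits are continuous in $\rho$. It therefore suffices to prove them for $P_M(y)$, apply the result with $\tau^{\pm1}y$, and let $\tau\downarrow1$.

For $\rho<1$, the $k$th term of $P_M(y)$ is at most $\gamma_k(My)^k$ and tends to $\gamma_k(\rho/K_p^p)^k$. Lemma~\ref{lem:growth} and dominated convergence give \eqref{eq:sub}.

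For $\rho>1$, Stirling's formula and Lemma~\ref{lem:growth} bound the term with $k=sM$ by
\[
\exp\big(M[s\log\rho-s-(1-s)\log(1-s)]+o(M)\big),
\]
uniformly in $0\leq s\leq1$. The bracket is largest at $s=1-1/\rho$, where it equals $\log\rho-1+1/\rho$. By the second part of Lemma~\ref{lem:growth}, some term with $k=(1-1/\rho+o(1))M$ attains this bound. Since there are $M$ terms, \eqref{eq:super} follows.

The last assertion is the generating function of \eqref{eq:catalan}, evaluated at $\rho/4$.
\end{IEEEproof}

This proves \eqref{eq:intro}. The critical total rate is
\[
N_pB=K_p\,(MB)^{1/p}\,\fN^{1-1/p}.
\]
For the MSE, it is $2\sqrt{MB\fN}$ on the grid and $\sqrt{8MB\fN/\pi}$ off it. Because $G/N$ is nonincreasing in $N$, the mean of the error \eqref{eq:mse} is at least exponential in $M$ throughout the range $M\leq N\leq(1-\epsilon)N_2$. This range includes the noiseless design $N=2M$.

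\subsection{A Single Scene}

The mean is carried by transmissions that happen to have close neighbors. Indeed, by Lemma~\ref{lem:dens}(a), some shell is overloaded with probability $O(\kappa)$. So \eqref{eq:prod} shows that $G\to1$ in probability whenever $M/N\to0$. A scene with sufficiently many transmissions nevertheless contains all the relevant clusters, and its own average error shows the threshold.

\begin{cor}
In Theorem~\ref{thm:rate}, suppose also that $\rho>0$ and $M(M/L)^k\to\infty$ for every $k$, as happens for $M\sim L/\log L$. Then $M^{-1}\sum_iG_i^{p/2}$ converges in probability to the limit in \eqref{eq:sub} if $\rho<1$, and to infinity if $\rho>1$.
\end{cor}

\begin{IEEEproof}
Put $\lambda=\rho/K_p^p$, so that $\nu^{-p}\sim\lambda L/M$ and $\nu\to0$. Fix $k$ and $D$. The \emph{cluster} of $i$ consists of $x_i$ and the points within distance $D$ of it. If it has exactly $k+1$ points, let $Y_i$ be the weight $w$ of the $k$ offsets from $x_i$. Otherwise let $Y_i=0$. Put $Y=M^{-1}\sum_iY_i$. By Lemma~\ref{lem:dens}, $\E Y\to\mu=a_k^pZ_k^D\lambda^k$.

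In $\E Y^2$, pairs with disjoint clusters contribute at most $\mu^2+o(1)$, by Lemma~\ref{lem:dens}(a) applied to $2k+1$ points. Each cluster meets at most $4D+1$ clusters, and $Y_i\leq a_k^p\nu^{-pk}=o(M)$. So the remaining pairs contribute $o(1)$, and $Y\to\mu$ in probability.

Lemma~\ref{lem:near}(b), with $R=\nu D\to0$, gives $G_i^{p/2}\geq(1-o(1))Y_i$. For $k=0$ we use $G_i\geq1$. Each $i$ contributes to only one value of $k$. Summing over finitely many $k$ and letting $D$ grow, we find that the scene average exceeds any fixed number below $\sum_k\gamma_k\lambda^k$ with probability tending to one.

For $\rho>1$ the series diverges, by Lemma~\ref{lem:growth}. For $\rho<1$ its sum is also the limit of the mean, so the one-sided bound forces convergence in probability.
\end{IEEEproof}

\subsection{Comparison with the MWC}

Consider the grid model and a single-sensor MWC with $N>M$ channels. Model its $N\times L$ mixing matrix $\mathbf C$ by independent circular Gaussian entries. Let $\mathbf C_1$ contain the columns of the occupied channels and $\mathbf C_2$ the rest, and split the sensor noise accordingly into $\mathbf n_1$ and $\mathbf n_2$. With known support, the least squares error is $\mathbf n_1+\mathbf C_1^\dagger\mathbf C_2\mathbf n_2$. The standard inverse Wishart identity $\E(\mathbf C_1^H\mathbf C_1)^{-1}=\mathbf I/(N-M)$, for entries of unit variance, shows that the counterpart of \eqref{eq:mse} has mean
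\[
1+\frac{L-M}{N-M}.
\]
This is $O(L/N)$ as soon as $N\geq(1+\epsilon)M$, and it is asymptotic to $L/N$ when $M\ll N\ll L$.

The ULA has mean error $(L/N)\,\E G\geq L/N$. In the range $M\ll N\ll L$, its independent sensor noises therefore bring no advantage to first order, and it pays the factor $\E G$ computed above. Table~\ref{tab} collects the conclusions. They do not conflict with the comparisons plotted in \cite{cascade}, which use $M=3$ and small arrays, and include errors in support recovery.

\begin{table}[h]
\centering
\caption{Grid model with $M\to\infty$ and $M/L\to0$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & ULA based system & Gaussian MWC\\ \hline\hline
Rate for noiseless blind recovery & $2MB$ & $2MB$\\ \hline
Critical rate for mean error $O(L/N)$, known carriers & $2\sqrt{MB\fN}$ & $MB$\\ \hline
Mean error divided by $L/N$, for $4ML/N^2\to\rho\in(0,1)$ & $2/(1+\sqrt{1-\rho})$ & $1$\\ \hline
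Mean error divided by $L/N$, for $4ML/N^2\to\rho>1$ & $e^{M(\log\rho-1+1/\rho+o(1))}$ & $1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the average noise gain of the ULA based MWC for random disjoint bands. In a sparsely occupied spectrum, its least squares MSE has a sharp threshold at an explicit multiple of the geometric mean of the Landau and Nyquist rates. On a channel grid, the limiting penalty is below $3$~dB on one side of the threshold and exponential in the number of transmissions on the other. Since only the matrix $\mathbf A$ enters, the grid results also give the mean noise amplification of low-pass Fourier frames under random erasures. Theorem~\ref{thm:rate} does not cover the critical case $\rho=1$ or a number of transmissions proportional to $L$, and we have not analyzed regularized estimators.

\end{document}
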